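\documentclass[aps,prl,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}

\begin{document}

\title{Inferring expectation values from nearly the fewest copies\\ under any convex prior knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang and Tong showed that, when only a group symmetry of a state is known, averaging the outcomes of a symmetrized observable uses the fewest copies among unbiased strategies. We remove both restrictions. The prior knowledge may be any closed convex set of states, and the copies may pass through any known channel. We prove that whatever mean squared error an arbitrary strategy, biased or collective, guarantees with $M$ copies is also guaranteed by averaging $4M$ outcomes of one fixed observable. This holds in every dimension and at every tolerance. The universal factor $4$ cannot be lowered below $2$, but the overhead for a given problem tends to $1$ at high precision. At high confidence the factor is $2$, which is the best possible. We also determine exactly which kinds of prior knowledge admit the state-by-state optimality found by Zhang and Tong.
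\end{abstract}

\maketitle

The cost of learning an expectation value $\overline X=\tr(X\rho)$ is usually counted in copies of $\rho$, and prior knowledge about $\rho$ can lower it exponentially. Such knowledge comes in many forms: exact or approximate symmetries, energy bounds, known marginals, a certified fidelity with a target, or stationarity under a known dynamics. One would like to know how much can be saved in each case, and whether the saving requires joint measurements on many copies.

Zhang and Tong \cite{ZT} answered this for exact unitary symmetries. Let $\mathcal T$ be the twirl over the symmetry group and $Y=\mathcal T(X)$. Their Theorem 2 states that, if nothing else is known about $\rho$, estimating $\overline X$ with variance $\epsilon$ takes at least $(\Delta Y)^2/\epsilon$ copies. Averaging the outcomes of $Y$ attains this number. The proof uses the quantum Cram\'er-Rao bound and so concerns unbiased estimators. Zhou and Zhang \cite{ZZ}, building on Ref.~\cite{TAD}, added invertible noise. Their optimal observable is independent of the unknown state for covariant noise, but may depend on it otherwise. Tsang \cite{Tsang} showed that symmetrizing an estimator, biased or not, never increases its error. Related optimality results hold asymptotically \cite{LN} or at high precision \cite{CGZ}.

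In classical statistics, linear functionals on convex models are known to be governed by a hardest pair of distributions \cite{DL,Donoho}. Juditsky and Nemirovski \cite{JN} and Polyanskiy and Wu \cite{PW} used convex duality to show that a sample mean has nearly the smallest error at a given sample size. Seshadri \textit{et al.} \cite{Seshadri} applied Ref.~\cite{JN} to the data of a prescribed quantum measurement. These results take the measurement as given. They also compare errors, and a constant factor in the error gives no bound on the number of copies when the error decays slowly, as it does near a bias floor.

Here we extend the theorem of Zhang and Tong to all convex prior knowledge, all known noise, and all strategies. One fixed observable always suffices, at the same tolerance, with at most four times the fewest copies. The duality method is that of Refs.~\cite{JN,PW}. The new ingredients are a different relaxation of the mean squared error and two lower bounds for collective measurements that match it with no loss in the tolerance.

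We begin with the setting. All Hilbert spaces are finite dimensional. The state $\rho$ lies in a known nonempty closed convex set $K$. We receive copies of $\omega=\mathcal E(\rho)$, where $\mathcal E$ is a known channel, possibly the identity and not necessarily invertible. We write $x=\tr(X\rho)$, and likewise $\omega'$ and $x'$ for a second state $\rho'$. A strategy consists of a positive operator-valued measure (POVM) $\{\Pi_j\}$ on $M\ge1$ copies and an estimate $e_j$ for each outcome. It \textit{achieves} the tolerance $\epsilon>0$ if
\begin{equation}
\sum_j\tr(\Pi_j\omega^{\otimes M})(e_j-x)^2\le\epsilon\quad\text{for all }\rho\in K .
\end{equation}
This covers adaptive, randomized, collective, and biased strategies; sums become integrals for continuous outcomes. Let $M_{\min}(\epsilon)$ be the least $M$ for which some strategy achieves $\epsilon$. We take the worst case over $K$ because, once bias is allowed, a constant guess has zero error at any one chosen state.

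The simplest strategy measures an observable $Y$ on each of $N$ copies and averages the outcomes. With $V_\omega(Y)=\tr(\omega Y^2)-[\tr(\omega Y)]^2$, it achieves $\epsilon$ when
\begin{equation}\label{mean}
[\tr(\omega Y)-x]^2+V_\omega(Y)/N\le\epsilon\quad\text{for all }\rho\in K .
\end{equation}
Let $M_*(\epsilon)$ be the least $N\ge1$ for which some $Y$ satisfies Eq.~(\ref{mean}). Clearly $M_{\min}\le M_*$, and either number may be infinite. The question is how much smaller $M_{\min}$ can be.

Both numbers are controlled by pairs $\rho,\rho'\in K$. For such a pair, put
\begin{equation}
d=\frac{x-x'}2,\qquad D=\frac{\omega-\omega'}2,\qquad \omega_t=\frac{\omega+\omega'}2+tD\quad(|t|\le1).
\end{equation}
Let $L\in[0,1]$ be the quantum Fisher information of $\omega_t$ at $t=0$, and let $\chi=L/(1-L)\in[0,\infty]$. Writing $r=\sqrt\epsilon$ throughout, we define
\begin{equation}\label{H}
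H(\epsilon)=\sup_{\rho,\rho'\in K:\ d>r}\frac{d/r-1}{\chi},
\end{equation}
with $H(\epsilon)=0$ if no pair has $d>r$. Our first result constructs the observable.

\begin{theorem}\label{T1}
For every positive integer $N\ge4H(\epsilon)$, there is an observable $Y$, independent of $\rho$, whose average over $N$ copies achieves $\epsilon$.
\end{theorem}

Thus one observable serves all pairs at once, although the best measurements for different pairs are in general incompatible.

To prove Theorem \ref{T1}, we find $Y$ such that
\begin{equation}\label{relax}
|\tr(\omega Y)-x|+\frac{V_\omega(Y)}{Nr}\le r\quad\text{for all }\rho\in K .
\end{equation}
This implies Eq.~(\ref{mean}), because the bias $b=|\tr(\omega Y)-x|$ is then at most $r$, so that $b^2+V_\omega(Y)/N\le rb+V_\omega(Y)/N\le r^2$.

For a pair and an observable $Y$, let $u=[\tr(DY)]^2$ and $v=[V_\omega(Y)+V_{\omega'}(Y)]/2$. Since $V_{\omega_0}(Y)=u+v$, the variational formula (\ref{var}) gives $L=\sup_Yu/(u+v)$, and hence $\chi=\sup_Yu/v$. Consider
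\begin{equation}\label{Phi}
\Phi(Y;\rho,\rho')=\Big[x-\tr(\omega Y)+\frac{V_\omega(Y)}{Nr}\Big]+\Big[\tr(\omega'Y)-x'+\frac{V_{\omega'}(Y)}{Nr}\Big]=2d-2\tr(DY)+\frac{2v}{Nr}.
\end{equation}
Optimizing over the scale of $Y$ and then its direction, we get $\inf_Y\Phi=2d-Nr\chi/2$. The assumption $N\ge4H(\epsilon)$ says exactly that
\begin{equation}\label{suff}
d\le r(1+N\chi/4)\quad\text{for all pairs},
\end{equation}
so $\inf_Y\Phi\le2r$. The variance is convex in the observable and concave in the state. Sion's minimax theorem therefore gives $\inf_Y\max_{\rho,\rho'}\Phi\le2r$.

This infimum is attained. Indeed, by convexity there is $\omega_{\rm f}\in\mathcal E(K)$ whose support contains all the other supports. The function $\Phi$ is unchanged if we add a constant to $Y$ or alter its diagonal block on $\ker\omega_{\rm f}$. We may thus assume that this block and $\tr(\omega_{\rm f}Y)$ vanish. On such operators $\tr(\omega_{\rm f}Y^2)$ is positive definite, and $\max\Phi\ge2\tr(\omega_{\rm f}Y^2)/(Nr)$.

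Take a minimizer $Y$. The maxima over $K$ of the two brackets in Eq.~(\ref{Phi}) sum to at most $2r$. Adding a constant to $Y$ makes them equal, so that each is at most $r$. This is Eq.~(\ref{relax}), and Theorem \ref{T1} is proved.

We turn to optimality, which is our main result. Call $Y$ \textit{unbiased} if $\tr(\omega Y)=x$ on $K$. Without noise, $X$ itself is unbiased.

\begin{theorem}\label{T2}
Let $K$, $\mathcal E$, and $X$ be arbitrary as above.
\begin{enumerate}
\item[(a)] Every strategy that achieves $\epsilon$ with $M$ copies has $M\ge H(\epsilon)$. Consequently,
\begin{equation}
M_{\min}(\epsilon)\le M_*(\epsilon)\le4M_{\min}(\epsilon)\quad\text{for every }\epsilon>0 .
\end{equation}
No universal constant smaller than $2$ can replace $4$.
\item[(b)] Every such strategy also satisfies $M_*(k\epsilon)\le\lceil M/(k-\sqrt k)\rceil$ for every real $k>1$.
\item[(c)] Suppose that $x$ is not constant on $K$ and an unbiased observable exists. Then, as $\epsilon\to0$, both $\epsilon M_{\min}(\epsilon)$ and $\epsilon M_*(\epsilon)$ converge to
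\begin{equation}
v_*=\min_{Y\ \mathrm{unbiased}}\ \max_{\rho\in K}V_\omega(Y)>0 .
\end{equation}
\end{enumerate}
\end{theorem}

By part (a), quantum memory, adaptivity, and nonlinear post-processing together save at most a factor of $4$. Moreover, Eq.~(\ref{H}) gives the sample complexity within this factor, up to rounding. Part (b) is a dimension-free form of part (c). If $M_*$ is inversely proportional to the tolerance between $\epsilon$ and $k\epsilon$, it gives $M\ge(1-k^{-1/2})M_*(\epsilon)$ up to rounding.

Part (b) also sharpens the classical theory on finite alphabets. Taking $k-\sqrt k=1$ shows that, at equal sample size, the mean squared error of the best average is within a factor $(3+\sqrt5)/2\approx2.62$ of the optimum. The factor in Theorem 1 of Ref.~\cite{PW} is $(1+\sqrt e)^2\approx7.02$.

The proof rests on two bounds for a segment of states, established in Sec.~II of the Supplemental Material.

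\begin{lemma}
If a strategy achieves $\epsilon=r^2$ with $M$ copies, then every pair $\rho,\rho'\in K$ satisfies
\begin{align}
d&\le r\,(1+M\chi),\label{low1}\\
d&\le r\,(1+\sqrt{ML}).\label{low2}
\end{align}
\end{lemma}

Equation (\ref{low1}) says that $M\ge H(\epsilon)$. Theorem \ref{T1} with $N=4M$ then gives the inequalities in part (a). For part (b), let $N\ge M/(k-\sqrt k)$. Using $L\le\chi$ and the inequality of arithmetic and geometric means, we find
\begin{equation}
1+\sqrt{ML}\le\sqrt k+\frac{M\chi}{4(\sqrt k-1)}\le\sqrt k\,(1+N\chi/4).
\end{equation}
Hence Eq.~(\ref{low2}) implies Eq.~(\ref{suff}) with $r$ replaced by $\sqrt k\,r$, and Theorem \ref{T1} applies at tolerance $k\epsilon$. Part (c) and the example that forces the constant $2$ are in Sec.~III.

Experiments often report a confidence interval instead of a mean squared error. For this task we can find the best constant. Say that a strategy is \textit{$(a,\delta)$-accurate} if, for every $\rho\in K$, its error exceeds $a>0$ with probability at most $\delta$.

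\begin{theorem}\label{T3}
If some strategy with $M$ copies is $(a,\delta)$-accurate, with $0<\delta<1/4$, then so is the average of one fixed observable over
\begin{equation}
N=\left\lceil 2M\,\frac{\ln(2/\delta)}{\ln[1/(4\delta)]}\right\rceil
\end{equation}
copies. The limiting factor $2$ as $\delta\to0$ is optimal. For every $c<2$ there is a noiseless qubit problem in which, for all small $\delta$, any strategy that measures the copies one at a time, even adaptively, needs more than $c$ times the fewest copies.
\end{theorem}

The factor is the one that Ref.~\cite{JN} obtains for the width of classical confidence intervals. Here it bounds the number of copies and holds against all collective measurements. The proof is in Sec.~IV.

The theorem of Ref.~\cite{ZT} has a further feature: among unbiased strategies, a single observable is exactly optimal at every state. We determine when this happens.

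\begin{theorem}\label{T4}
Let $\mathcal E$ be the identity and $S$ the real linear span of $K$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $X$ there is an unbiased $Y$ such that, for every $M$, every $M$-copy strategy that is unbiased on $K$ has variance at least $V_\rho(Y)/M$ at every $\rho\in K$.
\item[(ii)] $S$ is the set of Hermitian fixed points of a positive trace-preserving linear map $\mathcal F$.
\end{enumerate}
In this case one may take $Y=\mathcal P^*(X)$, where $\mathcal P=\lim_{m\to\infty}m^{-1}\sum_{i=1}^m\mathcal F^i$ and $\mathcal P^*$ is its adjoint.

Suppose moreover that $K$ consists of all fixed states of $\mathcal F$. Then measuring $Y$ on each copy, with classical post-processing, is optimal in the worst case for every $M$ and every loss that depends only on $x$ and its estimate. If $2w$ is the length of the range of $x$ on $K$ and $\epsilon<w^2$, then
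\begin{equation}\label{exact}
M_{\min}(\epsilon)=M_*(\epsilon)=\big\lceil(w/\sqrt\epsilon-1)^2\big\rceil .
\end{equation}
\end{theorem}

The proof is in Sec.~V. The choice $\mathcal F=\mathcal T$ recovers Theorem 2 of Ref.~\cite{ZT}. In that setting, Eq.~(\ref{exact}) is the exact sample complexity when bias is allowed, whereas unbiased strategies need $\lceil w^2/\epsilon\rceil$ copies. The last part of the theorem adapts an argument of Hodges and Lehmann \cite{HL}. The implication from (i) to (ii) is a quantum relative of Bahadur's converse to the Lehmann-Scheff\'e theorem \cite{Bahadur}; see Ref.~\cite{NF} for a geometric study of efficient quantum estimators.

These results lead to the following strategy. \textit{Find the least $N$ for which Eq.~(\ref{relax}) has a solution $Y$, measure $Y$ on $N$ copies, and average the outcomes.} It achieves $\epsilon$ with $N\le4M_{\min}(\epsilon)$. For each $N$, Eq.~(\ref{relax}) is a convex feasibility problem in $Y$, and it is solved before any copy is measured.

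\textit{Application 1: approximate symmetries.} Consider the first example of Ref.~\cite{ZT}. There, $\mathcal T$ is the twirl over the cyclic shifts $|j\rangle\mapsto|j+1\bmod2^n\rangle$ of the computational basis of $n$ qubits, and $X=[(\sigma_x+\sigma_z)/\sqrt2]^{\otimes n}$. Suppose that the symmetry is known only approximately, so that
\begin{equation}
K=\{\rho:\|\rho-\mathcal T(\rho)\|_1\le\eta\},\qquad0<\eta\le1 .
\end{equation}
However small $\eta$ is, every unbiased strategy now needs at least $1/\epsilon$ copies. The true sample complexity is (Sec.~VI)
\begin{equation}\label{app1}
M_{\min}(\epsilon)=\begin{cases}\Theta(2^{-n}/\epsilon),&2\eta\le\sqrt\epsilon\le2^{-n/2}/2,\\ \Theta(1/\epsilon),&\sqrt\epsilon\le\eta/2,\end{cases}
\end{equation}
with universal constants. The exponential saving survives while the asymmetry is below the target error, and is lost when it is above. In the first regime the unbiased theory overestimates the cost by a factor of order $2^n$, so allowing bias is essential.

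\textit{Application 2: antiunitary symmetries and steady states.} Theorem \ref{T4} does not require complete positivity, so it covers antiunitary symmetries. For the time-reversal symmetry $\rho=\rho^T$, the optimal observable is $(X+X^T)/2$.

It also covers an unknown steady state of a known channel. For example, let the channel preserve the first qubit and reset each of the other $n-1$ qubits to $(\openone+m\sigma_z)/2$, with $0<m<1$. For $X=\sigma_z^{\otimes n}$, no unitary symmetry shared by the steady states changes $X$, so twirling saves nothing. Theorem \ref{T4} gives $Y=m^{n-1}\sigma_z\otimes\openone$, whose variance is exponentially small.

Condition (ii) can fail for very simple knowledge. Two neighboring qubits of a translation-invariant chain have equal marginals, and the set of two-qubit states with equal marginals violates (ii) (Sec.~VII). State-by-state optimality is then impossible for some $X$, while Theorems \ref{T1}--\ref{T3} still apply.

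We point out two limitations. First, convexity cannot be dropped. If $K$ consists of just the two states $(\openone\pm\sigma_z/2)/2$ and $X=\sigma_z$, a majority vote achieves $\epsilon$ with $O(\ln(1/\epsilon))$ copies. Any average needs $\Omega(1/\epsilon)$ copies, since for $r<d$ Eq.~(\ref{mean}) forces $N\epsilon\ge v\ge(d-r)^2/\chi$, with $d=1/2$ and $\chi=1/3$. Second, our theorems count copies only. We do not claim that $Y$ can always be computed or measured in time polynomial in the number of qubits.

To summarize, averaging one suitably chosen observable is nearly optimal under any convex prior knowledge and any known noise. The overhead in copies is at most $4$ for the mean squared error, tends to $1$ at high precision, and has the sharp limiting value $2$ at high confidence. Exact state-by-state optimality holds precisely for fixed spaces of positive trace-preserving maps, which include the spaces of symmetric states.

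The best constant in Theorem \ref{T2}(a) lies between $2$ and $4$, and we have not determined it. It would also be useful to identify convex sets, beyond those defined by groups, for which the observable has an efficient circuit.

\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}

\begin{center}
\Large\textbf{Supplemental Material}
\end{center}

\section{I. Tools from quantum metrology and convex analysis}

This section collects the known facts that we use. We write $A\circ B=(AB+BA)/2$.

\textit{Fisher information} \cite{BC}. Let $\omega$ be a state and let $D=\Lambda\circ\omega$ be traceless, with $\Lambda$ Hermitian. Such a $\Lambda$ exists for every Hermitian $D$ supported within the support of $\omega$. The quantum Fisher information in the direction $D$ is $I=\tr(\omega\Lambda^2)$. Expanding $\tr[\omega(Y-\Lambda)^2]\ge0$, and then shifting and rescaling $Y$, gives
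\begin{equation}\label{var}
I=\max_Y\big[2\tr(DY)-\tr(\omega Y^2)\big]=\sup_Y\frac{[\tr(DY)]^2}{V_\omega(Y)},
\end{equation}
where $0/0=0$.

For a strategy, define the polynomials $p_j(t)=\tr[\Pi_j(\omega+tD)^{\otimes M}]$ and $\mu(t)=\sum_je_jp_j(t)$. Let $\nu$ be the variance of the estimate at $t=0$. Then
\begin{equation}\label{CR}
\sum_j\frac{p_j'(0)^2}{p_j(0)}\le MI,\qquad\mu'(0)^2\le MI\nu .
\end{equation}
Indeed, if $\Lambda_M$ is the sum of $\Lambda$ over the copies, then $p_j'(0)=\mathrm{Re}\tr(\Pi_j\Lambda_M\omega^{\otimes M})$. Its square is at most $p_j(0)\tr(\Pi_j\Lambda_M\omega^{\otimes M}\Lambda_M)$, which gives the first inequality. The second follows by applying the Cauchy-Schwarz inequality to $\mu'(0)=\sum_j[e_j-\mu(0)]p_j'(0)$. Neither unbiasedness nor full rank is needed.

\textit{Fidelity} \cite{Watrous}. The function $F(\omega,\omega')=\|\sqrt\omega\sqrt{\omega'}\|_1$ is jointly concave and multiplicative under tensor products. It obeys the formulas of Fuchs and Caves and of Alberti,
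\begin{equation}\label{fid}
F(\omega,\omega')=\min_{\{\Pi_j\}}\sum_j\sqrt{\tr(\Pi_j\omega)\tr(\Pi_j\omega')}=\inf_{Z>0}\frac{\tr(\omega Z^{-1})+\tr(\omega'Z)}2 .
\end{equation}

\textit{Quantum Chernoff bound} \cite{Audenaert}. There is a test between $\omega^{\otimes M}$ and $\omega'^{\otimes M}$ whose two error probabilities sum to at most $[\tr(\sqrt\omega\sqrt{\omega'})]^M$.

\textit{Sion's theorem} \cite{Sion}. Let $A$ and $B$ be convex sets, with $B$ compact. If $\Phi:A\times B\to\mathbb R$ is continuous, convex in its first argument, and concave in its second, then $\inf_A\max_B\Phi=\sup_B\inf_A\Phi$.

\textit{Kadison's inequality} \cite{Kadison}. A positive unital linear map $\mathcal G$ satisfies $\mathcal G(A^2)\ge\mathcal G(A)^2$ for Hermitian $A$.

\section{II. Proof of the Lemma}

We may assume $d>0$. By convexity, $K$ contains the whole segment between $\rho'$ and $\rho$. Subtract $(x+x')/2$ from the estimates and divide them by $d$. The strategy then estimates $t\in[-1,1]$ from $\omega_t^{\otimes M}$ with root mean squared error at most $r/d$.

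\subsection{Proof of Eq.~(\ref{low1})}

We may assume $\chi<\infty$. We compare two interior points of the segment.

\textit{First, we bound the error by a fidelity.} Fix $t\in(0,1]$, and let $P_j$ and $Q_j$ be the outcome probabilities at $t$ and $-t$. Multiply $2t\le|e_j-t|+|e_j+t|$ by $\sqrt{P_jQ_j}$ and sum over $j$. By the Cauchy-Schwarz inequality, each of the two resulting sums on the right is at most $r/d$. With Eq.~(\ref{fid}), this gives
\begin{equation}\label{two}
r/d\ge t\sum_j\sqrt{P_jQ_j}\ge t\,F(\omega_t,\omega_{-t})^M .
\end{equation}

\textit{Second, we bound the fidelity by $\chi$.} Take a single-copy POVM $\{E_j\}$ that attains $F(\omega_t,\omega_{-t})$. Let $m_j=\tr(E_j\omega_0)$ and $\ell_j=\tr(E_jD)/m_j$, omitting outcomes with $m_j=0$. Then $|\ell_j|\le1$ because $\omega_0\pm D\ge0$, and $\sum_jm_j\ell_j^2\le L$ by Eq.~(\ref{CR}).

Put $s=1-\sqrt{1-t^2}$. The concave function $y\mapsto\sqrt{1-t^2y}$ lies above its chord $1-sy$ on $[0,1]$. Therefore
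\begin{equation}
F(\omega_t,\omega_{-t})=\sum_jm_j\sqrt{1-t^2\ell_j^2}\ge1-sL\ge e^{-s\chi},
\end{equation}
where we used $\ln(1-sL)\ge-sL/(1-sL)\ge-s\chi$.

\textit{Third, we choose $t$.} Let $z=M\chi$ and take $s=1/(1+z)$, so that $t=\sqrt{1+2z}/(1+z)$. Equation (\ref{two}) becomes
\begin{equation}
\frac rd\ge\frac{\sqrt{1+2z}\;e^{-z/(1+z)}}{1+z}\ge\frac1{1+z},
\end{equation}
since $\frac12\ln(1+2z)=\operatorname{artanh}\frac z{1+z}\ge\frac z{1+z}$. This proves Eq.~(\ref{low1}).

\subsection{Proof of Eq.~(\ref{low2})}

If $L=0$, the claim coincides with Eq.~(\ref{low1}). So let $\tau=\sqrt{ML}>0$.

\textit{First, we control the Fisher information $I(t)$ of $\omega_t$ for $|t|<1$.} Equip the Hermitian operators with the form $\langle A,B\rangle=\tr[\omega_0(A\circ B)]$ and quotient out its null space. Since $|\tr(DA^2)|\le\tr(\omega_0A^2)$, there is a symmetric operator $\Gamma$ on the quotient with $\|\Gamma\|\le1$ and $\tr[D(A\circ B)]=\langle A,\Gamma B\rangle$. With $G=\Gamma\openone$, Eq.~(\ref{var}) reads
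\begin{equation}
I(t)=\max_Y\big[2\langle G,Y\rangle-\langle Y,(1+t\Gamma)Y\rangle\big]=\langle G,(1+t\Gamma)^{-1}G\rangle .
\end{equation}
In particular, $L=\langle G,G\rangle$ and
\begin{equation}\label{sym}
\frac{I(t)+I(-t)}2=\langle G,(1-t^2\Gamma^2)^{-1}G\rangle\le\frac L{1-t^2}.
\end{equation}

\textit{Second, we average over a prior}, as in the weighted van Trees inequality \cite{GL}. Let $\mathbb E$ denote the average over the probability density proportional to $(1-t^2)^{\tau/2-1}$ on $(-1,1)$. For $L=1$ this is the prior of Ref.~\cite{HL}. Integration by parts gives
\begin{equation}\label{parts}
\mathbb E[(1-t^2)g'(t)]=\tau\,\mathbb E[t\,g(t)]
\end{equation}
for every polynomial $g$. The choice $g(t)=t$ yields $\mathbb E[t^2]=1/(1+\tau)$.

Let $\mu(t)$ and $\nu(t)$ be the mean and variance of the estimate, so that $\nu+(\mu-t)^2\le r^2/d^2$. We use Eq.~(\ref{parts}) with $g=\mu$, followed by Eq.~(\ref{CR}) and the Cauchy-Schwarz inequality:
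\begin{align}
\frac\tau{1+\tau}&=\mathbb E\big[(1-t^2)\mu'-\tau t(\mu-t)\big]\nonumber\\
&\le\sqrt{\mathbb E[\nu+(\mu-t)^2]}\;\sqrt{\mathbb E[MI(t)(1-t^2)^2+\tau^2t^2]} .
\end{align}
The prior is even, so Eq.~(\ref{sym}) bounds the last expectation by $\mathbb E[\tau^2(1-t^2)+\tau^2t^2]=\tau^2$. Hence $1/(1+\tau)\le r/d$, which is Eq.~(\ref{low2}).

\section{III. Completion of the proof of Theorem 2}

\subsection{The high-precision limit}

For now, regard $v_*$ as an infimum. Define
\begin{equation}
v_N=\inf_Y\max_{\rho\in K}\big\{N[\tr(\omega Y)-x]^2+V_\omega(Y)\big\}.
\end{equation}
This sequence is nondecreasing and at most $v_*<\infty$. Choose $Y_N$ within $1/N$ of the infimum, with vanishing diagonal block on $\ker\omega_{\rm f}$. Then $\tr(\omega_{\rm f}Y_N^2)$ is bounded, so a subsequence of $Y_N$ converges. Its limit is unbiased and has variance at most $\lim_Nv_N$ on $K$. Thus $v_N\to v_*$, and $v_*$ is attained.

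Some pair has $d>0$, and Eq.~(\ref{low2}) gives $d\le r(1+\sqrt{M_{\min}})$. Hence $M_{\min}(\epsilon)\to\infty$ as $\epsilon\to0$. It follows that $v_*>0$, since otherwise one copy would achieve every tolerance. The optimal unbiased observable gives $M_*(\epsilon)\le\lceil v_*/\epsilon\rceil$.

For the converse, fix $N$, let $M=M_{\min}(\epsilon)$, and define $k>1$ by $k-\sqrt k=M/N$. Part (b) gives $M_*(k\epsilon)\le N$, so $v_N\le Nk\epsilon$. Since $k\ge M/N$,
\begin{equation}
\epsilon M\ge(1-k^{-1/2})\,v_N\ge\big(1-\sqrt{N/M}\big)\,v_N .
\end{equation}
Letting $\epsilon\to0$ and then $N\to\infty$ proves part (c).

\subsection{The constant is at least $2$}

Fix $0<\theta<\gamma<1$ and $r=1-\gamma$. Take no noise, $X=\mathrm{diag}(1,-1,0)/\theta$, and
\begin{equation}
K=\Big\{\mathrm{diag}\Big(\frac{p+\theta x}2,\frac{p-\theta x}2,1-p\Big):\ \theta\le p\le1,\ |x|\le1-p\Big\}.
\end{equation}
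The parameter $x$ equals $\tr(X\rho)$.

Suppose that $Y$ satisfies Eq.~(\ref{mean}). At $p=\theta$ and $x=\pm(1-\theta)$ both biases are at most $r$. This forces $\theta(1-\theta)(Y_{11}-Y_{22})\ge2(\gamma-\theta)$. At $p=1$ the variance is at least $(Y_{11}-Y_{22})^2/4$. Therefore
\begin{equation}\label{linlow}
\theta^2M_*(\epsilon)\ge(\gamma-\theta)^2/r^2 .
\end{equation}

Now fix $c>\gamma^2/(2r^3)$ and use the following two-stage strategy. Estimate $p$ by its empirical frequency $\hat p$ in $\lceil1/\theta\rceil$ copies. Then average $X$ over $\lceil c/\theta^2\rceil$ fresh copies, and multiply the result by $g(\hat p)$, where
\begin{equation}
g(p)=\frac{c(1-p)^2}{p+c(1-p)^2}.
\end{equation}
Given $\hat p$, the mean squared error is at most $[1-g(\hat p)]^2(1-p)^2+g(\hat p)^2p/c$. The function $g$ is Lipschitz on $[0,1]$ and $\mathbb E|\hat p-p|\le\sqrt\theta$. As $\theta\to0$, the expectation of this bound therefore converges uniformly in $p$ to
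\begin{equation}
R(p)=\big[(1-p)^{-2}+c/p\big]^{-1},\qquad R(0)=R(1)=0 .
\end{equation}
We have $R(p)<r^2$ on $[0,1]$. For $p\ge\gamma$ this is immediate. For $p<\gamma$ it follows from
\begin{equation}
p\,[r^{-2}-(1-p)^{-2}]\le2p(\gamma-p)/r^3\le\gamma^2/(2r^3)<c .
\end{equation}
Since $R$ is continuous, the strategy achieves $\epsilon$ for all small $\theta$. Thus $\limsup_{\theta\to0}\theta^2M_{\min}\le\gamma^2/(2r^3)$. Together with Eq.~(\ref{linlow}), this gives $\liminf_{\theta\to0}M_*/M_{\min}\ge2(1-\gamma)$. As $\gamma$ is arbitrary, the proof of Theorem \ref{T2} is complete.

\section{IV. Proof of Theorem 3}

\subsection{Construction of the observable}

We adapt the argument of Ref.~\cite{JN}, using Alberti's formula to optimize over measurements. If every pair has $x-x'\le2a$, a multiple of the identity has error at most $a$. So assume that some pair has $x-x'>2a$.

For every such pair, comparing the estimate with $(x+x')/2$ distinguishes $\omega^{\otimes M}$ from $\omega'^{\otimes M}$ with both errors at most $\delta$. By Eq.~(\ref{fid}), $F(\omega,\omega')^M\le2\sqrt{\delta(1-\delta)}$. This is the usual two-point bound, also used in error mitigation \cite{TTG}. Set
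\begin{equation}
f_0=[4\delta(1-\delta)]^{1/(2M)},\qquad f=(4\delta)^{1/(2M)},
\end{equation}
so that $f_0<f<1$.

The planar set $\{(x-x',\varphi):\rho,\rho'\in K,\ \varphi\le F(\omega,\omega')\}$ is convex by joint concavity. It is disjoint from the open quadrant $\{(s,\varphi):s>2a,\ \varphi>f_0\}$. Hence there are $\alpha,\beta\ge0$, not both zero, with
\begin{equation}
\alpha(x-x'-2a)+\beta[F(\omega,\omega')-f_0]\le0\quad\text{for all pairs}.
\end{equation}
A pair with $x-x'>2a$ shows that $\beta>0$. A pair with $\rho=\rho'$ then shows that $\alpha>0$. Put $\kappa=\alpha/\beta$.

The function
\begin{equation}
\Psi(Z;\rho,\rho')=\tfrac12[\tr(\omega Z^{-1})+\tr(\omega'Z)]+\kappa(x-x'-2a)
\end{equation}
is convex in $Z>0$ and affine in the pair. By Eq.~(\ref{fid}), $\inf_Z\Psi\le f_0$ for every pair. Sion's theorem provides one $Z$ with $\Psi\le f$ for all pairs. Consequently,
\begin{equation}
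\sqrt{\tr(\omega Z^{-1})\tr(\omega'Z)}\le f-\kappa(x-x'-2a)\le f\,e^{-\kappa(x-x'-2a)/f}.
\end{equation}
With $\lambda=2\kappa/f$ and $Y=\lambda^{-1}\ln Z$, this becomes
\begin{equation}
\tr\big[\omega\,e^{\lambda(x-a-Y)}\big]\;\tr\big[\omega'e^{\lambda(Y-x'-a)}\big]\le f^2\quad\text{for all pairs}.
\end{equation}
Add a constant to $Y$ so that the maxima of the two factors are equal. Each is then at most $f$. By Markov's inequality, the average of $N$ independent outcomes lies below $x-a$ with probability at most $f^N$, and likewise above $x+a$. The stated value of $N$ makes $2f^N\le\delta$.

\subsection{Optimality of the factor $2$}

We exploit the known gap between collective and single-copy discrimination of nearby qubit states \cite{Calsamiglia}. Fix $0<u<1$, $0<\theta\le u/2$, and $0<\gamma<1/2$. Take no noise and
\begin{equation}
K=\big\{\rho_t=\tfrac12\big(\openone+t\sigma_x+\sqrt{1-u^2}\,\sigma_z\big):|t|\le\theta\big\},\qquad X=\sigma_x,\qquad a=(1-\gamma)\theta .
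\end{equation}

\textit{A collective strategy.} Direct calculation gives
\begin{equation}
\tr(\sqrt{\rho_\theta}\sqrt{\rho_{-\theta}})=1-\frac{\theta^2}{1+\sqrt{u^2-\theta^2}}\le e^{-\theta^2/(1+u)} .
\end{equation}
Apply the Chernoff test between $\rho_{\pm\theta}^{\otimes M}$ and output $\pm\gamma\theta$. The error exceeds $a$ only if $|t|>(1-2\gamma)\theta$ and the test returns the wrong sign. For such $t$ we have $\rho_t\le(1+C\gamma)\rho_{\theta\operatorname{sgn}t}$, where $C=\theta/\lambda_{\min}(\rho_\theta)$ does not depend on $\gamma$. The failure probability is therefore at most $e^{-M\xi}$, with
\begin{equation}
\xi=\theta^2/(1+u)-C\gamma .
\end{equation}

\textit{Single-copy strategies.} Since $a<\theta$, an $(a,\delta)$-accurate strategy on $N$ copies distinguishes $\rho_{\pm\theta}$ with total error at most $2\delta$. Condition on the record before a given copy is measured. If that measurement has outcome probabilities $m_j$ under $\rho_0$, it has probabilities $m_j(1\pm\ell_j)$ under $\rho_{\pm\theta}$, where
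\begin{equation}
|\ell_j|\le\theta/u,\qquad\sum_jm_j\ell_j=0,\qquad\sum_jm_j\ell_j^2\le\theta^2 .
\end{equation}
The first relation holds because $\rho_0\pm u\sigma_x/2\ge0$. The third is Eq.~(\ref{CR}) with $\Lambda=\theta\sigma_x$.

Let $S_\pm$ be the sum of $\ln(1\pm\ell)$ along the record. For $|\ell|\le\theta/u\le1/2$ we have $|\ln(1+\ell)|\le1$ and $\ln(1+\ell)\ge\ell-\ell^2/[2(1-\theta/u)]$. Under $\rho_0$, each increment of $S_\pm$ thus has conditional mean at least $-\xi'$, where
\begin{equation}
\xi'=\frac{\theta^2}{2(1-\theta/u)} .
\end{equation}
Subtracting the conditional means from $S_\pm$ leaves a martingale with second moment at most $N$. The total error of any test is at least the overlap $\mathbb E_{\rho_0}e^{\min(S_+,S_-)}$ of the two distributions of the record. Jensen's inequality now gives
\begin{equation}
2\delta\ge\exp\big[\mathbb E_{\rho_0}\min(S_+,S_-)\big]\ge\exp(-N\xi'-2\sqrt N).
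\end{equation}

As $\delta\to0$, single-copy strategies therefore need $[1-o(1)]\ln(1/\delta)/\xi'$ copies. When $\xi>0$, the collective strategy needs only $\lceil\ln(1/\delta)/\xi\rceil$. Choosing first $u$, then $\theta$, and then $\gamma$ small enough makes $\xi/\xi'$ exceed any given $c<2$.

\section{V. Proof of Theorem 4}

Let $S^\perp$ be the orthogonal complement of $S$ among Hermitian operators, with respect to the trace inner product. An observable $Y$ is unbiased exactly when $Y-X\in S^\perp$.

\subsection{From (ii) to (i)}

The powers of $\mathcal F$ are trace-norm contractions on Hermitian operators. Their averages therefore converge to a positive trace-preserving projection $\mathcal P$ onto $S$. Its adjoint $\mathcal P^*$ is a positive unital projection with kernel $S^\perp$. In particular, $Y=\mathcal P^*(X)$ is unbiased.

For $\rho\in K$, $Z\in S^\perp$, and real $s$, Kadison's inequality gives
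\begin{equation}
\tr[\rho(Y+sZ)^2]=\tr\big[\rho\,\mathcal P^*\big((Y+sZ)^2\big)\big]\ge\tr(\rho Y^2).
\end{equation}
The term linear in $s$ must vanish, so $\tr[(Y\circ\rho)Z]=0$. Hence $Y\circ\rho\in S$. The operator $D=(Y-x)\circ\rho$ is then a traceless element of $S$, and the line $\rho+tD$ lies in the affine hull of $K$.

For an unbiased strategy, the polynomial identity $\sum_je_j\tr(\Pi_j\rho^{\otimes M})=\tr(X\rho)$ holds on the convex set $K$, and hence on its affine hull. Differentiating along $D$ gives $\mu'(0)=\tr(XD)=\tr(YD)=V_\rho(Y)$. The Fisher information in this direction is also $V_\rho(Y)$. Equation (\ref{CR}) now yields $\nu\ge V_\rho(Y)/M$.

\subsection{From (i) to (ii)}

\textit{First, we construct a projection.} Choose $\rho_{\rm f}\in K$ whose support contains all the other supports, and let $P$ project onto it. Define the linear space
\begin{equation}
J=\{Y=Y^\dagger:\ Y=PYP,\ Y\circ S\subseteq S\}.
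\end{equation}
Given $X$, take $Y$ from (i). For $Z\in S^\perp$, measuring $Y+sZ$ on one copy is an unbiased strategy. So $V_\rho(Y+sZ)\ge V_\rho(Y)$ for all real $s$ and all $\rho\in K$. As above, this gives $Y\circ S\subseteq S$.

In particular, $Y\circ\rho_{\rm f}$ is supported within the range of $P$. Thus $(\openone-P)Y\rho_{\rm f}=0$, and $Y$ commutes with $P$. Hence $PYP\in J$ and $X-PYP\in S^\perp$. Moreover, any $Y\in J\cap S^\perp$ has $\tr(\rho_{\rm f}Y^2)=\tr[Y(Y\circ\rho_{\rm f})]=0$, so $Y=0$. We conclude that
\begin{equation}\label{split}
\{\text{Hermitian operators}\}=J\oplus S^\perp .
\end{equation}
Let $\mathcal Q$ be the projection onto $J$ along $S^\perp$. Since $P\in J$ and $\openone-P\in S^\perp$, we have $\mathcal Q(\openone)=P$.

\textit{Second, we show that $\mathcal Q$ is positive.} Let $X\ge0$ and $Y=\mathcal Q(X)$. Let $y$ be the least eigenvalue of $Y$ on the range of $P$, with eigenprojector $E\le P$. The linear map $A\mapsto-2s\,Y\circ A$ preserves $S$, and so does its exponential $A\mapsto e^{-sY}Ae^{-sY}$. Therefore
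\begin{equation}
E\rho_{\rm f}E=\lim_{s\to\infty}e^{2sy}\,e^{-sY}\rho_{\rm f}\,e^{-sY}\in S .
\end{equation}
This operator is positive and nonzero. Since $X-Y\in S^\perp$, we get $y\tr(E\rho_{\rm f}E)=\tr(XE\rho_{\rm f}E)\ge0$. Thus $Y\ge0$.

\textit{Third, we define $\mathcal F$.} The map
\begin{equation}
\mathcal G(X)=\mathcal Q(X)+\tr(\rho_{\rm f}X)(\openone-P)
\end{equation}
is positive and unital, so $\mathcal F=\mathcal G^*$ is positive and trace preserving. Because $\mathcal G(X)-X\in S^\perp$ for all $X$, the map $\mathcal F$ fixes every element of $S$. Because $\mathcal G$ annihilates $S^\perp$, the range of $\mathcal F$ lies in $S$. Its fixed space is therefore exactly $S$.

\subsection{Exact optimality without unbiasedness}

Suppose that $K$ consists of all fixed states. After adding a constant to $X$, the range of $x$ is $[-w,w]$, with endpoints attained at states $\rho_\pm\in K$. The case $w=0$ is trivial, so let $w>0$. For every unit vector $\psi$ we have $\langle\psi|Y|\psi\rangle=\tr[X\mathcal P(|\psi\rangle\langle\psi|)]\in[-w,w]$. Hence $\|Y\|\le w$.

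Given any strategy, modify it as follows. Measure $Y$ on each copy. On outcome $y$, prepare $\rho_\pm$ with probability $(1\pm y/w)/2$. Then run the given strategy on the prepared states. These are independent copies of
\begin{equation}
\tfrac12(1+x/w)\rho_++\tfrac12(1-x/w)\rho_-,
\end{equation}
which lies in $K$ and has the same value of $x$ as $\rho$. The worst-case expected loss therefore does not increase. Everything after the measurements of $Y$ is a known randomized function of their outcomes, which proves the optimality claim.

Finally, average $cY$ over $N$ copies, with $c=\sqrt N/(1+\sqrt N)$. The mean squared error is at most
\begin{equation}
(1-c)^2x^2+\frac{c^2(w^2-x^2)}N=\frac{w^2}{(1+\sqrt N)^2}.
\end{equation}
Conversely, Eq.~(\ref{low2}) for the pair $\rho_\pm$, with $L\le1$, gives $\epsilon\ge w^2/(1+\sqrt M)^2$ for every strategy. These two bounds prove Eq.~(\ref{exact}).

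\section{VI. Calculations for application 1}

Let $w=2^{-n/2}$. The twirl is dephasing in the Fourier basis. Each Fourier vector is a product of equatorial qubit states, so $\|\mathcal T(X)\|\le w$, as computed in Ref.~\cite{ZT}. The Fourier vectors $|+\rangle^{\otimes(n-1)}|\pm\rangle$ have $x=\pm w$. Denote their projectors by $P_\pm$.

Suppose that $2\eta\le r\le w/2$. The observable $\mathcal T(X)$ has bias $|\tr[X(\rho-\mathcal T(\rho))]|\le\eta\le r/2$ and variance at most $w^2$. Hence $M_*\le\lceil4w^2/(3\epsilon)\rceil$. For the lower bound, take the two symmetric states $[(1\pm s)P_++(1\mp s)P_-]/2$ with $s=2r/w$. They have $d=2r$ and $L=s^2$, so Eq.~(\ref{low2}) gives $M_{\min}\ge w^2/(4\epsilon)$.

Next, $X^2=\openone$ and $\tr X=0$, so the state $\rho_s=(\openone+sX)/2^n$ has $x=s$. As $\mathcal T$ is an orthogonal projection for the trace inner product,
\begin{equation}
\|\rho_s-\mathcal T(\rho_s)\|_1\le|s|\,2^{-n/2}\|X-\mathcal T(X)\|_2\le|s| .
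\end{equation}
Thus $\rho_s\in K$ for $|s|\le\eta$. If $r\le\eta/2$, the pair $\rho_{\pm2r}$ has $d=2r$ and $L=4\epsilon$, so $M_{\min}\ge1/(4\epsilon)$. Averaging $X$ gives $M_*\le\lceil1/\epsilon\rceil$. This proves Eq.~(\ref{app1}).

The family $\rho_s$ has Fisher information $1$ at $s=0$. By Eq.~(\ref{CR}), every strategy that is unbiased on $K$ has variance at least $1/M$ there, for any $\eta>0$.

\section{VII. Calculations for application 2}

In the reset example, the steady states are $\rho_1\otimes R$, where $\rho_1$ is arbitrary and $R=[(\openone+m\sigma_z)/2]^{\otimes(n-1)}$. A unitary that commutes with all of them has the form $\openone\otimes U$ with $[U,R]=0$. The eigenvalue of $R$ on a computational basis vector determines its Hamming weight, so $\sigma_z^{\otimes(n-1)}$ is a function of $R$. The unitary therefore commutes with $X$. The channel equals its own projection $\mathcal P$, and $\mathcal P^*(X)=m^{n-1}\sigma_z\otimes\openone$.

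For two qubits with equal marginals, $S$ consists of all Hermitian $A$ with $\tr_1A=\tr_2A$, and it contains $\openone$. Suppose that the equivalent conditions of Theorem \ref{T4} held. Every $Y\in J$ satisfies $Y=Y\circ\openone\in S$, and $\dim J=\dim S$ by Eq.~(\ref{split}). Hence $J=S$, and $S$ would be closed under squaring. However,
\begin{equation}
A=\sigma_z\otimes\openone+\openone\otimes\sigma_z+\sigma_z\otimes\sigma_x\in S,\qquad A^2=3\openone+2\,\sigma_z\otimes\sigma_z+2\,\openone\otimes\sigma_x\notin S .
\end{equation}

\end{document}
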